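# A Short Proof of the Identification of Random Coefficients in Aggregate Demand Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunker, Hoderlein and Kaido (2022) show that market shares identify the density of the random coefficients in the BLP model and in the pure characteristics model. This note proves both theorems, under full and under limited support, by one argument that takes no derivative. Shares reveal the distribution of a reservation quality, and the binomial theorem carries this information from the observed product characteristics to all others. No Radon transform, analytic function theory or moment problem is needed. The tastes for products need no moments, so the limited support result also covers logit errors.

## 1 Introduction

Empirical work on differentiated products often describes consumers by random coefficients while observing only market shares. Dunker, Hoderlein and Kaido (2022, DHK henceforth) ask whether such data determine the distribution of the coefficients. Their two main results answer yes: Theorem 3.1 for the model of Berry, Levinsohn and Pakes (1995, BLP), and Theorem 3.2 for the pure characteristics model (PCM) of Berry and Pakes (2007).

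DHK isolate one product, normalize its characteristics to a sphere, and differentiate its demand to obtain a Radon transform. Under full support they invoke the injectivity of that transform. Under limited support they combine the Fourier slice theorem with a multivariate Taylor estimate, which shows that the Fourier transform of the density is analytic.

This note replaces that analysis by one elementary lemma that serves both models. Consider the lowest quality at which a consumer would accept a product with characteristics $w$ rather than buy nothing. Shares give the distribution of this reservation quality for the observed $w$. Because it is affine in $w$, its complex exponentials at equally spaced points form a geometric progression. The data give the expectations of the first terms. The expansion of $q^N=(1+(q-1))^N$ then gives the expectation of a distant term, with an error bounded by the tail of an exponential series. Beyond elementary probability, the proof uses only the fact that a distribution on Euclidean space is determined by its characteristic function.

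The hypotheses below are implied by those that DHK's proofs use. One of them needs care. DHK print their condition on rival products as an inclusion between unconditional supports, but apply it with the other characteristics held fixed. I follow the way they apply it. The supplement shows that Theorem 3.1 is false under the unconditional reading, and that it holds when the printed inclusion is read conditionally.

**Related literature:** The instrumental variables step is Theorem 1 of Berry and Haile (2014), whose short proof is included. Driving out rivals in the BLP model and reflecting them in the PCM are both taken from DHK. Reading a choice probability as a distribution function is the special regressor idea of Lewbel (2000), which Fox (2021) applies to multinomial choice with random coefficients. The bounds (3.3) and the counterexample in the supplement have analogues for competing risks in Peterson (1976) and Tsiatis (1975).

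Passing from linear indices to a joint distribution is the device of Cramér and Wold (1936). Versions for limited support are given by Cuesta-Albertos, Fraiman and Ransford (2007), Masten (2018, Lemma 2) and Gaillac and Gautier (2021). Citing these would shorten DHK's proof, but would move the work into the theory of moment problems or quasi-analytic classes. From Gaillac and Gautier (2021, Section 3.3) I take the idea of holding the frequency of the intercept fixed, which frees the intercept from moment conditions. The binomial expansion is Newton's forward difference formula. Using differences in place of a Taylor series is classical, for instance in Hille's formula (Feller, 1971, Chapter VII). The contribution here is the resulting short and self-contained proof of DHK's theorems.

**Structure of the paper:** Section 2 sets up the model and the identification of demand. Section 3 states the two theorems, and Section 4 concludes. The supplement discusses the condition on rivals in Section A.1. The complete proofs are in Section A.2, which does not depend on Section A.1. Assumptions and theorems are numbered as in DHK.

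## 2 Preliminaries

### 2.1 Model

There are $J$ products and an outside good with utility $U_0=0$. Product $j$ has observed characteristics $X_j=(X_j^{(1)},X_j^{(2)})\in\mathbb R\times\mathbb R^{d-1}$, a price $P_j$, and an unobserved characteristic $\Xi_j$. With consumer and market subscripts suppressed, its utility is
$$U_j=X_j'\beta+\alpha P_j+\Xi_j+\sigma\epsilon_j ,$$
where $\sigma=1$ in the BLP model and $\sigma=0$ in the PCM. Put
$$W_j=(X_j^{(2)},P_j),\qquad D_j=X_j^{(1)}+\Xi_j,\qquad C_j=(W_j,D_j),\qquad \gamma=(\beta^{(2)},\alpha).$$
A letter without a product subscript collects all products. The random coefficients are $\theta=(\gamma,\epsilon_1,\dots,\epsilon_J)$ in the BLP model and $\theta=\gamma$ in the PCM. As in DHK, $\theta$ has a Lebesgue density $f_\theta$ that is the same in all markets, and $\theta$ is independent of $(X,P,D)$.

**Assumption 2.1.** *The coefficient on $X_j^{(1)}$ is the constant $1$.*

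A *market* is a vector $c=(c_1,\dots,c_J)$ with $c_j=(w_j,\delta_j)\in\mathbb R^d\times\mathbb R$. In market $c$,
$$U_j(c)=w_j'\gamma+\delta_j+\sigma\epsilon_j .$$
Each consumer chooses a good of maximal utility, with ties broken in any way. The shares $S=(S_0,\dots,S_J)$ are the fractions choosing each good.

The researcher observes the distribution of $(X,P,S,Z)$, where $Z$ is a vector of instruments. An object is *identified* if it is the same in any two structures that satisfy the stated assumptions and generate the same observed distribution. Tildes will mark the second structure.

### 2.2 Structural Demand

Let $\mathcal C=\operatorname{supp}C$, and define
$$\phi_j(c)=\Pr\big(U_j(c)\ge U_k(c)\text{ for }k=0,\dots,J\big).$$
This is the share of good $j$ whenever ties have probability zero.

**Assumption 2.2.** *$D=\psi(W,S)$ for some measurable function $\psi$.*

**Assumption 2.3.** *(i) $E[\Xi_j\mid Z,X]=0$ for all $j$. (ii) If $b(W,S)$ is integrable and $E[b(W,S)\mid Z,X]=0$, then $b(W,S)=0$ almost surely.*

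DHK state these assumptions with $J$ of the $J+1$ shares. This makes no difference, since the shares sum to one.

**Theorem 2.1** (Berry and Haile, 2014). *Under Assumptions 2.1–2.3, the distribution of $C$ is identified, and so is each $\phi_j$ on $\mathcal C$.*

## 3 Identification of the Random Coefficient Density

Let $\eta$ denote the taste for the product under study, so that $\eta=\epsilon_j$ in the BLP model and $\eta=0$ in the PCM. Define the reservation quality and its distribution function by
$$T_w=-w'\gamma-\eta,\qquad H(w,\delta)=\Pr(T_w\le\delta). \tag{3.1}$$
Thus $H(c_j)=\Pr(U_j(c)\ge0)$. In each model, demand will identify $H$ on a set $\Gamma\subset\mathbb R^d\times\mathbb R$ of the following kind. Here $\|\cdot\|$ is the maximum norm.

**Condition 3.1.** *One of the following holds.*

*(i) $\Gamma=\mathbb R^d\times\mathbb R$.*

*(ii) There is an open ball $B\subset\mathbb R^d$ such that $(w,-w'g-e)\in\Gamma$ for all $w\in B$ and all $(g,e)\in\operatorname{supp}(\gamma,\eta)$. Moreover,*
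$$\lim_{l\to\infty}\frac{z^l}{l!}\,E\|\gamma\|^l=0\quad\text{for every }z>0. \tag{3.2}$$

DHK impose (3.2) with $\|\gamma\|^l$ replaced by $(\sum_k|\theta_k|)^l$ in the BLP model and by $\sum_k|\theta_k|^l$ in the PCM. Both are at least $\|\gamma\|^l$, so their conditions imply (3.2).

### 3.1 BLP model

Let $\sigma=1$, and let $r_j(c)=\sum_{k\ne0,j}\phi_k(c)$ be the total share of the rivals of product $j$. A consumer who buys $j$ has $U_j\ge0$. For a consumer with $U_j\ge0$, some inside good is optimal. Hence, in every market,
$$\phi_j(c)\le H(c_j)\le\phi_j(c)+r_j(c). \tag{3.3}$$
The next assumption says that these bounds can be made tight. Fix a nonempty set $\mathcal J\subset\{1,\dots,J\}$.

**Assumption 3.2.** *For each $j\in\mathcal J$ and each $c_j$ in a dense subset of $\operatorname{supp}C_j$, there are markets $c\in\mathcal C$ with $j$-th component $c_j$ in which $r_j(c)$ is arbitrarily small.*

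DHK's proof sends $\delta_k\to-\infty$ for all $k\ne j$, with the other characteristics fixed. If the support allows this, Assumption 3.2 holds, because $r_j(c)\le\sum_{k\ne0,j}\Pr(U_k(c)\ge0)\to0$. It also holds if, as in their verbal description, some finite values of the $\delta_k$ make all consumers prefer $j$ to every rival.

**Assumption 3.3.** *Condition 3.1 holds for $\Gamma=\bigcup_{j\in\mathcal J}\operatorname{supp}C_j$ and $\eta=\epsilon_j$, $j\in\mathcal J$.*

**Theorem 3.1.** *In the BLP model, let Assumptions 2.1–2.3, 3.2 and 3.3 hold, and let the conditional distribution of $\epsilon_j$ given $\gamma$ be the same for all $j\in\mathcal J$.*

*(i) The density of $(\gamma,\epsilon_j)$ is identified for each $j\in\mathcal J$.*

*(ii) If the $\epsilon_j$, $j\in\mathcal J$, are also independent given $\gamma$, the density of $(\gamma,(\epsilon_j)_{j\in\mathcal J})$ is identified.*

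**Corollary 3.1.** *If, in addition, $\epsilon_1,\dots,\epsilon_J$ are i.i.d. given $\gamma$, then $f_\theta$ is identified.*

**Remark 3.1.** DHK's moment condition implies $Ee^{z|\epsilon_j|}<\infty$ for all $z$, which fails for Type I extreme value errors. Condition (3.2) does not involve $\epsilon_j$, so Theorem 3.1 covers these errors under limited support. The absolute continuity of $C_j$, which is DHK's Assumption 3.1(i), is not needed in either model.

### 3.2 Pure Characteristics Demand Models

Let $\sigma=0$ and fix a product $j$. For $A\subset\{1,\dots,J\}\setminus\{j\}$, let $M_Ac$ be the market obtained from $c$ by replacing $c_k$ with $2c_j-c_k$ for each $k\in A$. This reflection, due to DHK, keeps $U_j$ fixed and reverses the sign of $U_j-U_k$ for $k\in A$. Put
$$\mathcal S_j=\{c_j:\ c\text{ is a market with }M_Ac\in\mathcal C\text{ for all such }A\}.$$

**Assumption 3.4.** *Condition 3.1 holds for $\Gamma=\bigcup_{j=1}^J\mathcal S_j$ and $\eta=0$.*

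**Theorem 3.2.** *In the PCM, $f_\theta$ is identified under Assumptions 2.1–2.3 and 3.4.*

## 4 Outlook

The two models differ in how demand reveals $H$: through a pair of bounds in one and a finite sum in the other. The remaining step, Lemma 1 below, does not refer to demand and applies to any choice model that reveals $H$ on a suitable set. Its extrapolation formula is explicit, but has large coefficients of alternating sign. An estimator based on it would therefore need regularization. Estimation and DHK's extensions to bundles are not treated here.

## A Supplement

### A.1 The support condition on rival products

In the BLP model, let
$$V_{jk}=(W_j-W_k)'\gamma+\epsilon_j-\epsilon_k+D_j,$$
so that $U_j\ge U_k$ exactly when $V_{jk}\ge D_k$. DHK print their Assumption 3.2 as
$$\operatorname{supp}(V_{jk},\,k\ne j)\subset\operatorname{supp}(D_k,\,k\ne j). \tag{A.1}$$
Their formula for $V_{jk}$ has $-D_j$, a sign slip that does not affect the following example. The example shows that (A.1) is insufficient when the supports are unconditional.

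**Example A.1.** Take $J=2$, $d=1$, $\mathcal J=\{1,2\}$, $\Xi=0$ and $Z=P$. Let $C_1$ and $(\epsilon_1,\epsilon_2)$ be standard bivariate normal, $C_2-C_1$ uniform on $[-1,1]^2$, and $\gamma$ uniform on $[-1,0]$, all four independent. The second structure replaces the errors by
$$\tilde\epsilon_1=\epsilon_1-(\epsilon_2-\epsilon_1-2)^+,\qquad \tilde\epsilon_2=\epsilon_2-(\epsilon_1-\epsilon_2-2)^+ .$$
Since $|(W_2-W_1)\gamma+D_2-D_1|\le2$, this lowers a product's utility only for consumers who already strictly prefer the other product. No choice changes, yet $E\tilde\epsilon_1<E\epsilon_1$.

Both structures satisfy the printed hypotheses of DHK's Theorem 3.1(i):

- The change of errors is a piecewise affine bijection of $\mathbb R^2$. Both error vectors are therefore exchangeable, are independent of $\gamma$, and have positive densities.
- Demand is invertible in $\delta$. Indeed, if the largest component of a change in $\delta$ is positive, the products attaining it jointly lose no customers and gain some from the outside good.
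- Completeness holds because $(W,S)$ is a function of $(Z,X)$.
- Each $C_j$ has a density and full support, which also gives (A.1).

The conditional reading of (A.1) does suffice. If $\epsilon$ has full support given $\gamma$, it implies Assumption 3.2 directly. With bounded tastes and $J\ge3$, it may not allow all rivals to be driven out at once. DHK's limit argument does not reach that case, but the next result does.

**Proposition A.1.** *Theorem 3.1 and Corollary 3.1 remain true if Assumption 3.2 is replaced by the following. For each $j\in\mathcal J$ and each $c_j$ in a dense subset of $\operatorname{supp}C_j$, there are $(w_k)_{k\ne j}$ such that the market with components $c_j$ and $(w_k,v_k)_{k\ne j}$ lies in $\mathcal C$ for every $v$ in the support $L$ of*
$$V=\big((w_j-w_k)'\gamma+\epsilon_j-\epsilon_k+\delta_j\big)_{k\ne j}.$$

**Proof.** Let $J\ge2$, since otherwise there are no rivals. Fix such $c_j$ and $(w_k)$ for the first structure. The measure $\mu(\cdot)=\Pr(U_j\ge0,\ V\in\cdot)$ on $\mathbb R^{J-1}$ has a density, as does its counterpart $\tilde\mu$. The mass of the upper orthant with vertex $v\in L$ is a value of $\phi_j$ on $\mathcal C$. By Theorem 2.1 and inclusion–exclusion, $\mu$ and $\tilde\mu$ agree on every coordinate cube whose corners lie in $L$.

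Translation is continuous in $L^1_{\rm loc}$. Hence there is a sequence $h_n\downarrow0$ with $1_L(v+h_ne)\to1_L(v)$ for almost every $v$ and all $e\in\{0,1\}^{J-1}$. For almost every $v\in L$, the cube $v+[0,h_n]^{J-1}$ thus eventually has all its corners in $L$. By Lebesgue's differentiation theorem, the two densities agree almost everywhere on $L$. Therefore
$$H(c_j)=\mu(L)=\tilde\mu(L)\le\tilde H(c_j).$$
Continuity extends this inequality to $\operatorname{supp}C_j$, and exchanging the structures gives equality. The last paragraph of the proof of Theorem 3.1 now applies. ∎

### A.2 Proofs

**Proof of Theorem 2.1.** Both $\psi_j(W,S)-X_j^{(1)}$ and $\tilde\psi_j(W,S)-X_j^{(1)}$ have mean zero given $(Z,X)$. Applying Assumption 2.3(ii) to their difference gives $\psi(W,S)=\tilde\psi(W,S)$ almost surely. So $(C,S)$ has the same distribution in both structures.

Fix $c\in\mathcal C$ and $j$. Choose $(c^n,s^n)$ with $c^n\to c$ from the probability-one set of values of $(C,S)$ that are consistent with utility maximization in both structures. Each difference $U_k(c)-U_j(c)$ is affine in $\theta$, so it is either identically zero or almost surely nonzero. Let $K$ be the set of $k$ of the first kind, which does not depend on the structure. For almost every consumer and all large $n$, her choice in $c^n$ lies in $K$ exactly when $j$ is optimal for her in $c$. By bounded convergence,
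$$\phi_j(c)=\lim_n\sum_{k\in K}s_k^n=\tilde\phi_j(c).\qquad ∎$$

**Lemma 1.** *Let $(\gamma,\eta)$ and $(\tilde\gamma,\tilde\eta)$ satisfy Condition 3.1 with the same set $\Gamma$, and let $T_w$ have no atoms for $w\ne0$. If $H=\tilde H$ on $\Gamma$, the two vectors have the same distribution.*

**Proof of Lemma 1.** The number $\chi(t,w)=Ee^{itT_w}$ is the characteristic function of $(\gamma,\eta)$ at $-(tw,t)$. Such points are dense in $\mathbb R^{d+1}$, so it suffices to show $\chi=\tilde\chi$. This is immediate if $\Gamma=\mathbb R^d\times\mathbb R$. Otherwise both vectors satisfy (ii). Let $B$ be the ball for the first vector, shrunk so that $0\notin B$.

*Inside the ball.* Let $w\in B$. Almost surely $(w,T_w)\in\Gamma$, and $H(w,T_w)$ is uniform on $[0,1]$. So the common values $H(w,a)=\tilde H(w,a)$, for $(w,a)\in\Gamma$, are dense in $[0,1]$. If $H(w,\delta)\ne\tilde H(w,\delta)$ for some $\delta$, one of these values would lie strictly between the two, and monotonicity would give both $a<\delta$ and $a>\delta$. Hence $H(w,\cdot)=\tilde H(w,\cdot)$, and so $\chi(\cdot,w)=\tilde\chi(\cdot,w)$.

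*Outside the ball.* Fix $t\in\mathbb R$, $w\in\mathbb R^d$ and $v\in B$. Given $l$, take $N>l$ so large that $v_m=v+\frac mN(w-v)$ lies in $B$ for $m=0,\dots,l$. Put $y=t(v-w)'\gamma$ and $q=e^{iy/N}$. Then $e^{itT_{v_m}}=e^{itT_v}q^m$, and
$$e^{itT_w}=e^{itT_v}q^N=\sum_{k=0}^N\binom Nk e^{itT_v}(q-1)^k .$$
The terms with $k\le l$ form a linear combination of $e^{itT_{v_0}},\dots,e^{itT_{v_l}}$, with coefficients depending only on $N$ and $l$. Their expectation is therefore the same for both vectors. Since $|q-1|\le|y|/N$ and $\binom Nk\le N^k/k!$, the $k$-th term has modulus at most $|y|^k/k!$. With $z=|t|\,\|w-v\|_1$, it follows that
$$|\chi(t,w)-\tilde\chi(t,w)|\le\sum_{k>l}\frac{z^k}{k!}\big(E\|\gamma\|^k+E\|\tilde\gamma\|^k\big).$$
By (3.2) at $2z$, the summands are $o(2^{-k})$. Letting $l\to\infty$ gives $\chi(t,w)=\tilde\chi(t,w)$. ∎

In both models $T_w$ has no atoms for $w\ne0$, because $\theta$ has a density. The set $\Gamma$ is the same in both structures by Theorem 2.1. To apply Lemma 1, it remains to show that $H=\tilde H$ on $\Gamma$.

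**Proof of Theorem 3.1 and Corollary 3.1.** Let $j\in\mathcal J$. By (3.3) and Theorem 2.1,
$$|H(c_j)-\tilde H(c_j)|\le r_j(c)\quad\text{for all }c\in\mathcal C .$$
Assumption 3.2 then gives $H=\tilde H$ on a dense subset of $\operatorname{supp}C_j$. Both functions are continuous, since $(\gamma,\epsilon_j)$ has a density in each structure. They therefore agree on all of $\operatorname{supp}C_j$.

Neither function depends on the choice of $j\in\mathcal J$, so $H=\tilde H$ on $\Gamma$, and Lemma 1 gives (i). In particular, the distribution of $\gamma$ and the conditional distribution of $\epsilon_j$ given $\gamma$ are identified. In (ii) and in the corollary, the joint conditional distribution of the errors is a product of copies of the latter, so it is identified as well. ∎

**Proof of Theorem 3.2.** Let $c_j\in\mathcal S_j$, and take a corresponding market $c$ whose reflections all lie in $\mathcal C$. Let $R=\{k\ge1:c_k\ne c_j\}$. Almost every consumer has $U_k(c)\ne U_j(c)$ for all $k\in R$. For her, $j$ is a best inside good in $M_Ac$ for exactly one $A\subset R$, namely the set of products she prefers to $j$ in $c$. In that market, $j$ is optimal exactly when $U_j(c)\ge0$. Hence
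$$H(c_j)=\sum_{A\subset R}\phi_j(M_Ac).$$
The right side is identified by Theorem 2.1. So $H=\tilde H$ on $\Gamma$, and Lemma 1 with $\eta=0$ identifies $f_\theta$. ∎
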